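# Approximate Inference in Bounded-Arity Disjunctive Credal Logic Programs Is $\Sigma_5^P$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We examine how the cost of inference in probabilistic logic programs with interval-valued facts depends on the required accuracy. Bueno, Mauá, de Barros and Cozman proved that comparing an upper conditional probability with a threshold is $\mathsf{NP}^{\mathsf{PP}}$-complete for consistent disjunctive programs of bounded arity. We show that, when an inverse-polynomial margin around the threshold is allowed, the resulting promise problem is $\Sigma_5^P$-complete. Neither randomized reductions nor unproved assumptions are needed. Over a fixed number $H$ of transitions, with uncertainty resolved anew at each one, the problem is $\Sigma_{2H+3}^P$-complete. We also classify smaller languages, point-valued programs, queries without evidence, programs of unbounded arity, and fixed-horizon maximin planning.

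**Keywords:** credal semantics; probabilistic logic programming; imprecise probabilities; MDPIP; MDPST; approximate inference; polynomial hierarchy.

## 1. Introduction

A language for describing uncertain actions must be judged both by what it can express and by what it costs to query. For probabilistic logic programs under the credal semantics (Lukasiewicz, 2007), the cost of exact inference grows as negative cycles, disjunction and logical variables are added (Cozman and Mauá, 2017; Mauá and Cozman, 2020). Bueno et al. (2017) attached intervals to the facts of such programs in order to describe Markov Decision Processes with Imprecise Probabilities (MDPIPs). Their Theorems 2 and 3 show that, with bounded arity, these differences then vanish: inference is $\mathsf{NP}^{\mathsf{PP}}$-complete, just as in credal networks (de Campos and Cozman, 2005). Further imprecise constructs were studied by Mauá and Cozman (2023). As for approximate inference, it is $\mathsf{NP}$-hard already in Bayesian networks (Dagum and Luby, 1993), and sampling methods have been proposed for the credal semantics (Azzolini et al., 2022). We know of no completeness result for it under that semantics.

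Here we refine the theorem of Bueno et al. by making the margin $\varepsilon$ around the threshold explicit. Their theorem is the case in which $1/\varepsilon$ is written in binary, and for that case it is tight. We show that five alternating quantifier blocks decide the same question in time polynomial in the input and in $1/\varepsilon$. So for inverse-polynomial margins the bound drops from $\mathsf{NP}^{\mathsf{PP}}$, which contains the entire polynomial hierarchy, to $\Sigma_5^P$. This is optimal, even for distinguishing probabilities near one from probabilities near zero. We also pass from one transition to any fixed number, each of which adds exactly two levels.

That one-step approximation lies somewhere in the polynomial hierarchy is a routine consequence of approximate counting (Stockmeyer, 1985), which as a black box gives $\Sigma_6^P$, or a randomized version of $\Sigma_5^P$. Two observations lead to the exact levels. First, the total choices that favor a query are one level cheaper to count than those that oppose it, and this leaves room to remove the randomness. Second, although conditioning produces nested signed sums, all counting errors can be moved to the final payoff by a concavity argument.

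Section 2 collects the necessary background, and Section 3 defines the problem. Section 4 contains the main result, Theorem 1, and its variants. Section 5 treats maximin planning, and Section 6 closes the paper.

## 2. Background

We first recall the programs we deal with, and then the tools we borrow from complexity theory.

### 2.1 Credal logic programs and their transitions

A **credal logic program** consists of function-free rules, possibly with negation and disjunctive heads, and of probabilistic facts $[\alpha,\beta]::f$ with rational endpoints. No probabilistic fact unifies with a head. A *parameter vector* $p$ gives each ground probabilistic fact a probability in its interval. The facts are drawn independently, producing a *total choice* $\theta$ with probability $\mathbb P_p(\theta)$. This mass may be spread in any way over the stable models of the resulting logic program. A *coin* is a fact with probability $1/2$.

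In the MDP-ProbLog language of Bueno et al. (2017), some atoms are action fluents and some are state fluents; we take these to be the ground instances of designated predicates. A state fluent $z$ has a current copy $z(0)$ and a next copy $z(1)$. Given a state $s$, an action $a$ and a total choice $\theta$, let $F(s,a,\theta)$ be the set of next states described by stable models. Throughout, programs are assumed **consistent**, meaning that these sets are nonempty.

A program is *normal* if it has no disjunction, and *stratified* if, in addition, no cycle of its dependency graph passes through negation. "Bounded arity" refers to any fixed bound of at least three. We give each of six classes of programs a **level** $j$:

| | stratified | normal | disjunctive |
|---|:-:|:-:|:-:|
| propositional | 0 | 1 | 2 |
| bounded arity | 1 | 2 | 3 |

In the normal and disjunctive columns, the relation $s'\in F(s,a,\theta)$ is in $\Sigma_j^P$. In the stratified column, the unique next state can be computed in polynomial time with a $\Sigma_j^P$ oracle (Eiter and Gottlob, 1995; Eiter et al., 2007). The second row is obtained from the first because there are polynomially many ground atoms, and an $\mathsf{NP}$ oracle can search the ground instances of a rule.

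### 2.2 Promise classes and approximate counting

We abbreviate $\Sigma_m^P$ and $\Pi_m^P$ by $\Sigma_m$ and $\Pi_m$. A *promise problem* specifies strings to be accepted and strings to be rejected. It belongs to $\Sigma_m$ if some $\Sigma_m$ language separates the two. All hardness results use deterministic polynomial-time many-one reductions.

A problem is in $\mathsf{BP}\cdot\mathsf C$ if some language in $\mathsf C$, applied to the input and a random string of polynomial length, answers correctly with probability at least $2/3$. A problem is in $\mathsf{SBP}$ (Böhler et al., 2006) if a randomized polynomial-time algorithm accepts its positive instances with probability at least $2\tau$ and its negative instances with probability at most $\tau$. Here $\tau>0$ is computable in polynomial time from the input. Exchanging positive and negative instances gives $\mathsf{coSBP}$.

We use four standard facts, all valid for promise problems. In them $m\ge1$, the number $1/\eta$ is an integer written in unary, and $S_\omega$ is a set of strings of polynomial length such that "$x\in S_\omega$" is a $\Sigma_m$ predicate of $(\omega,x)$.

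- **(F1)** The error in $\mathsf{BP}\cdot\Sigma_m$ and $\mathsf{BP}\cdot\Pi_m$ can be made exponentially small. By a union bound, $\mathsf{BP}\cdot\Sigma_m$ is therefore closed under existential quantification over strings of polynomial length (Babai, 1985; Schöning, 1989).
- **(F2)** $\mathsf{BP}\cdot\Pi_m\subseteq\Sigma_{m+1}$ and $\mathsf{BP}\cdot\Sigma_m\subseteq\Pi_{m+1}$ (Lautemann, 1983; Schöning, 1989).
- **(F3)** Given $t>0$, accepting when $|S_\omega|\ge(1+\eta)t$ and rejecting when $|S_\omega|\le t$ is in $\mathsf{BP}\cdot\Sigma_m$ (Goldwasser and Sipser, 1986).
- **(F4)** A randomized polynomial-time algorithm with a $\Sigma_m$ oracle estimates $|S_\omega|$ within a factor $1+\eta$, with exponentially small failure probability (Stockmeyer, 1985; Jerrum et al., 1986).

A $\Sigma_m$ oracle suffices in (F4) because the hashing algorithm only asks whether a hash cell contains at least a given polynomial number of elements of $S_\omega$.

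The accepting random strings of a machine with a $\Sigma_m$ oracle form a $\Sigma_{m+1}$ set. Hence (F3) and (F2) give

$$\mathsf{coSBP}^{\Sigma_m}\subseteq\mathsf{BP}\cdot\Pi_{m+1}\subseteq\Sigma_{m+2}.\tag{1}$$

## 3. Inference with a Margin

Fix a horizon $H\ge1$. We are given a program, a state $s_0$, and actions $a_1,\dots,a_H$. At step $h$, nature chooses a parameter vector, a total choice $\theta$ is drawn, and nature then chooses $s_h\in F(s_{h-1},a_h,\theta)$. Nature knows the past and may randomize. This is the reading of uncertainty that underlies the Bellman equation for MDPIPs.

Let $\mathbf Q$ and $\mathbf E$ be sets of literals about $s_H$. We denote by $\overline{\mathbb P}(\mathbf Q|\mathbf E)$ the supremum of $\mathbb P(\mathbf Q|\mathbf E)$ over the strategies of nature with $\mathbb P(\mathbf E)>0$, or zero if there are none. Other atoms, and observations made at earlier steps, can be copied into extra fluents.

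The problem $\mathcal I_H$ also receives a rational $\gamma\in[0,1]$ and an integer $1/\varepsilon$ in unary. It asks us to

$$\text{accept if }\ \overline{\mathbb P}(\mathbf Q|\mathbf E)>\gamma+\varepsilon,\qquad\text{reject if }\ \overline{\mathbb P}(\mathbf Q|\mathbf E)\le\gamma .$$

Thus $\mathcal I_1$ is the one-step problem $\mathcal{PC}$ of Bueno et al., with a margin. It is equivalent to their static problem $\mathcal C$ with a margin: in one direction we add fluents for the query, and in the other we add the state and the action as facts.

**Example 1** *In the Viral Marketing domain of Bueno et al., a person can buy only if one of two personal facts holds, and these have upper probabilities $0.3$ and $0.4$. Suppose we see that $n$ people bought the product, and we want the upper probability that another person did, to two decimal places. The evidence has probability at most $0.58^n$. Polynomially many unconditioned samples are thus unlikely to meet it even once.*

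We must therefore control relative errors. For a function $W$ on states, define

$$T_pW(s)=\sum_\theta\mathbb P_p(\theta)\max_{s'\in F(s,a,\theta)}W(s'),\qquad TW(s)=\max_pT_pW(s),$$

where $a$ is the action of the step at hand. As $T_pW(s)$ is multilinear in $p$, we may restrict $p$ to *vertices*, that is, to vectors of interval endpoints. Write $T^h$ for the composition of the operators of the last $h$ steps. By backward induction, $T^HW(s_0)$ is the largest expectation of $W(s_H)$ that nature can achieve.

Let $g=1_{\mathbf E}\,(1_{\mathbf Q}-\gamma)$. As usual with the generalized Bayes rule, $\overline{\mathbb P}(\mathbf Q|\mathbf E)>\gamma$ if and only if $T^Hg(s_0)>0$.

Let $b$ be the product, over ground facts, of the denominators of their endpoints. If $T^Hg(s_0)$ is positive, then it is at least $1/(b^H\operatorname{den}\gamma)$, and so is $\overline{\mathbb P}(\mathbf Q|\mathbf E)-\gamma$. Hence writing $1/\varepsilon$ in binary gives back the exact problem.

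Because $g$ takes both signs, small relative errors in the terms of a sum need not give a small relative error in the sum. We track a pessimistic version of the values instead. Put

$$c=1+\frac{\varepsilon}{2H},\qquad \phi(v)=\min(v/c,\;cv).$$

The map $\phi$ shrinks gains and inflates losses. It is increasing, concave and positively homogeneous. Note also that $c^H\le1+\varepsilon\le 2$. With $\phi^h$ denoting the $h$-fold iterate, define

$$U_h=T^hg,\qquad L_h=T^h\phi^hg .$$

For $h\le H$, both functions take values in the *grid* $\{i/\Delta: i\in\mathbb Z,\ |i|\le2\Delta\}$, where $\Delta=\operatorname{den}\gamma\cdot(b\cdot\operatorname{num}c\cdot\operatorname{den}c)^H$ has polynomially many bits. Clearly $L_h\le U_h$.

**Lemma 1** *We have $L_{h+1}\le T\phi L_h$. On positive instances of $\mathcal I_H$ we have $L_H(s_0)\ge1/\Delta$, and on negative instances $U_H(s_0)\le0$.*

**Proof** The map $\phi$ commutes with maxima, so Jensen's inequality gives $T\phi W\le\phi TW$ for every $W$. Since $T$ is monotone, $T^h\phi W\le\phi T^hW$. Take $W=\phi^hg$ and apply $T$ once more to obtain the first claim.

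On a positive instance, some strategy has $\mathbb E[g]>\varepsilon\,\mathbb P(\mathbf E)$. Pointwise,
$$\phi^Hg\ \ge\ g-(c^H-1)|g|\ \ge\ g-\varepsilon1_{\mathbf E}.$$
So that strategy has $\mathbb E[\phi^Hg]>0$, and $L_H(s_0)$ is a positive grid value. The claim about negative instances was noted above. ■

## 4. The Complexity of Inference with a Margin

We prepare one lemma for upper bounds (Section 4.1) and one for lower bounds (Section 4.2). We then prove the main theorem (Section 4.3) and vary its hypotheses (Section 4.4).

### 4.1 Signed sums

Let $f(\omega,x)$ be an integer with polynomially many bits, where $x$ ranges over strings of polynomial length. The *sum problem* for $f$ receives $\omega$, an integer $t$ in binary, and $c=1+\eta$ with $1/\eta$ in unary. It asks us to

$$\text{accept if }\sum_x\phi(f(\omega,x))\ge t,\qquad\text{reject if }\sum_xf(\omega,x)<t.$$

The idea of the next proof is to estimate only the positive part of the sum. The negative part, which would require a stronger oracle, is merely sampled.

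**Lemma 2**

*(a) If "$f(\omega,x)\ge i$" is a $\Sigma_m$ predicate, with $m\ge1$, then the sum problem is in $\mathsf{coSBP}^{\Sigma_m}$.*

*(b) If in addition $f\ge0$, then it is in $\mathsf{BP}\cdot\Sigma_m$.*

*(c) If $f$ is computable in polynomial time with a $\Sigma_m$ oracle, with $m\ge0$, then the sum problem is in $\mathsf{BP}\cdot\Sigma_{m+2}$.*

**Proof** Let $A_0$ count the pairs $(x,i)$ with $1\le i\le f(\omega,x)$, and let $D_0$ count those with $1\le i\le-f(\omega,x)$. Positive instances satisfy $A_0/c-cD_0\ge t$, and negative ones satisfy $A_0-D_0<t$.

In case (b) we have $D_0=0$, and $A_0$ is the size of a $\Sigma_m$ set. We accept if $t\le0$ and use (F3) otherwise.

For the other cases, put
$$A=2\bigl(A_0+\max(-t,0)\bigr)+1,\qquad D=2\bigl(D_0+\max(t,0)\bigr).$$
Negative instances satisfy $A<D$, by integrality. Positive instances satisfy $A\ge cD$. Indeed, if $t\ge0$ then $A_0\ge ct+c^2D_0\ge c(t+D_0)$, and if $t<0$ then $A_0-t\ge A_0/c-t\ge cD_0$. By duplicating pairs and adding dummy elements, we may regard $A\ge1$ and $D$ as the sizes of two sets $S_A,S_D\subseteq\{0,1\}^n$, with $n$ polynomial.

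In case (c) both sets are in $\Sigma_{m+1}$. We estimate both sizes by (F4) and compare them. For a fixed random string this is a $\mathsf P^{\Sigma_{m+1}}$ computation, hence a $\Sigma_{m+2}$ predicate.

In case (a), $S_A$ is a $\Sigma_m$ set, and membership in $S_D$ takes one $\Sigma_m$ query. Let $\kappa=1+\eta/8$, and consider the following experiment with a $\Sigma_m$ oracle.

1. By (F4), compute $\hat A\ge1$ within a factor $\kappa$ of $A$.
2. Draw $z\in\{0,1\}^n$ uniformly.
3. If $z\in S_D$, succeed with probability $1/\hat A$. Otherwise fail.

Given a correct estimate, the success probability is at least $2^{-n}/\kappa$ on negative instances and at most $2^{-n}\kappa/c$ on positive ones. The ratio of these bounds is $c/\kappa^2\ge1+\eta/2$.

We can arrange that failures of the estimate, together with the rounding of $1/\hat A$ to a dyadic number, change the success probability by at most $\eta2^{-n}/100$. This leaves two computable bounds with ratio at least $1+\eta/4$. Requiring $4/\eta$ independent successes raises the ratio to at least $2$. So the complement of the sum problem is in $\mathsf{SBP}^{\Sigma_m}$. ■

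### 4.2 Programs that test their own history

A *free bit* is an atom $z$ defined by $z\leftarrow\mathit{not}\ \bar z$ and $\bar z\leftarrow\mathit{not}\ z$, so that nature sets it after seeing the total choice. Let $Z$ be a set of probabilistic facts, action fluents and free bits. The *record* of a run lists the values of $Z$ at steps $1,\dots,H$.

The next lemma adapts the encodings of Eiter and Gottlob (1995) and Eiter et al. (2007).

**Lemma 3** *Fix $H$, a class of level $j$, and a language $B\in\Sigma_j$. From $\omega$ and $Z$ one can build, in polynomial time, rules of that class with two properties. They have a stable model for all values of the state and of $Z$. At step $H$, they have a stable model containing the atom $\mathsf{ok}$ if and only if $(\omega,\text{record})\in B$. For the stratified classes, the rules are acyclic.*

**Proof** For each $z\in Z$, store its last $H-1$ values with the rules $z_1(1)\leftarrow z$ and $z_{i+1}(1)\leftarrow z_i(0)$. The whole record is then available at step $H$. If $j=0$, acyclic rules evaluate a circuit for $B$ with output $\mathsf{ok}$.

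Otherwise, the Cook–Levin construction expresses $(\omega,\text{record})\in B$ in the form shown in the table below. There $\chi$ is a 3CNF in the record bits and the quantified blocks. Represent each Boolean variable $z$ outside the block $w$ by atoms $z^1$ and $z^0$, as follows.

- For a record bit, use $z^1\leftarrow z$ and $z^0\leftarrow\mathit{not}\ z$.
- For $z$ in $u$, use $z^1\leftarrow\mathit{not}\ z^0$ and $z^0\leftarrow\mathit{not}\ z^1$.
- For $z$ in $v$, use $z^0\vee z^1$, $\ z^0\leftarrow\mathsf{ok}$ and $z^1\leftarrow\mathsf{ok}$.

In the propositional cases, add for each clause a rule deriving $\mathsf{bad}$ from the three atoms that falsify it.

In the bounded-arity cases, add $\mathsf{val}_z(0)\leftarrow z^0$ and $\mathsf{val}_z(1)\leftarrow z^1$. List the satisfying triples of clause $i$ as facts of a ternary predicate $\mathsf{cl}_i$. Then add one rule with head $\mathsf{sat}$ and with a logical variable $X_z$ for each variable $z$ of $\chi$. Its body contains $\mathsf{val}_z(X_z)$ for each $z$ outside $w$, and each $\mathsf{cl}_i$ applied to the variables of clause $i$. Given an assignment outside $w$, this rule fires exactly when $\exists w\,\chi$ holds.

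One last rule defines $\mathsf{ok}$:

| class | form of $B$ | rule |
|---|---|---|
| propositional normal | $\exists u\ \chi$ | $\mathsf{ok}\leftarrow\mathit{not}\ \mathsf{bad}$ |
| propositional disjunctive | $\exists u\forall v\ \neg\chi$ | $\mathsf{ok}\leftarrow\mathsf{bad}$ |
| bounded-arity stratified | $\exists w\ \chi$ | $\mathsf{ok}\leftarrow\mathsf{sat}$ |
| bounded-arity normal | $\exists u\forall w\ \neg\chi$ | $\mathsf{ok}\leftarrow\mathit{not}\ \mathsf{sat}$ |
| bounded-arity disjunctive | $\exists u\forall v\exists w\ \chi$ | $\mathsf{ok}\leftarrow\mathsf{sat}$ |

By splitting (Lifschitz and Turner, 1994), we may fix the record and $u$. If there is no block $v$, what remains is acyclic and the claim is immediate.

If there is a block $v$, what remains is a positive program. Its stable models are its minimal models, and these exist. When every assignment to $v$ derives $\mathsf{ok}$, every model contains $\mathsf{ok}$. When some assignment does not, its closure under the rules is a model without $\mathsf{ok}$. That model is strictly contained in every model with $\mathsf{ok}$, because the latter contain both atoms of every variable in $v$. So in this case no minimal model contains $\mathsf{ok}$. ■

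### 4.3 Programs with interval-valued facts

We can now state the main result.

**Theorem 1** *Fix $H\ge1$ and one of the six classes of consistent programs, with level $j$.*

*(a) $\mathcal I_H$ is $\Sigma_{2H+j}^P$-complete, provided that the class is normal or disjunctive, or that $H\ge2$. In particular, one-step inference with a margin is $\Sigma_5^P$-complete for disjunctive programs of bounded arity.*

*(b) For a stratified class, $\mathcal I_1$ is $\Sigma_{2+j}^P$-hard and belongs to $\mathsf{BP}\cdot\Sigma_{2+j}^P$.*

*Hardness holds when the only assessments are coins and one arbitrary fixed interval $[\alpha,\beta]$ with $\alpha<\beta$, and when $\mathbf Q$ and $\mathbf E$ are single atoms. Moreover, the reduction maps a string $\omega$ to an instance whose upper probability is within $2^{-|\omega|-3}$ of either $1$ or $0$.*

**Proof** *Membership.* Let $\mathcal G_h$ be the following problem. Given an instance of $\mathcal I_H$, a state $s$ and a grid value $t$,
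$$\text{accept if }L_h(s)\ge t,\qquad\text{reject if }U_h(s)<t.$$
By Lemma 1, $\mathcal I_H$ reduces to $\mathcal G_H$ with $s=s_0$ and $t=1/\Delta$. Also, $\mathcal G_0\in\mathsf P$. The inductive step is the following.

*Claim. Let $m\ge1$. If $\mathcal G_h\in\mathsf{BP}\cdot\Sigma_m$ and the relation $s'\in F(s,a,\theta)$ is in $\Sigma_m$, then $\mathcal G_{h+1}\in\Sigma_{m+2}$.*

By (F1) and a union bound, there is a $\Sigma_m$ predicate $R(s,t,r)$ such that at least nine tenths of the strings $r$ are *good*. This means that $R(\cdot,\cdot,r)$ answers all promised pairs $(s,t)$ correctly. Let $W_r(s)$ be the largest grid value $t$ with $R(s,t,r)$, taking empty maxima to be $-2$. For good $r$, the grid value $L_h(s)$ is accepted and no value above $U_h(s)$ is. Hence

$$L_h\le W_r\le U_h.\tag{2}$$

For a state $s$ and a vertex $p$, define the integer
$$f(\theta)=b\Delta\,\mathbb P_p(\theta)\max_{s'\in F(s,a,\theta)}W_r(s').$$
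The predicate "$f(\theta)\ge i$" is in $\Sigma_m$: guess a next state and a grid value for it, and verify both. Since $\phi$ is increasing and positively homogeneous,
$$\sum_\theta f(\theta)=b\Delta\,T_pW_r(s),\qquad\sum_\theta\phi(f(\theta))=b\Delta\,T_p\phi W_r(s).$$

Now consider the problem, on inputs $(s,t,p)$,

$$\text{accept if }T_p\phi L_h(s)\ge t,\qquad\text{reject if }T_pU_h(s)<t.\tag{3}$$

By (2), for good $r$ its positive and negative instances become positive and negative instances of the sum problem for $f$, with threshold $b\Delta t$. By Lemma 2(a), (1) and (F1), that sum problem has a $\mathsf{BP}\cdot\Pi_{m+1}$ test with error at most $1/10$. Draw $r$ together with the random string of this test. The total error is at most $1/5$, so (3) is in $\mathsf{BP}\cdot\Pi_{m+1}\subseteq\Sigma_{m+2}$.

Finally, guess $p$ and apply a $\Sigma_{m+2}$ language that solves (3). If $L_{h+1}(s)\ge t$, Lemma 1 provides a vertex for which (3) is positive. If $U_{h+1}(s)<t$, then (3) is negative for every vertex. This proves the claim.

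For a normal or disjunctive class, we apply the claim with $m=j,j+2,\dots$ and obtain $\mathcal G_h\in\Sigma_{2h+j}$ for all $h\le H$.

For a stratified class, we treat the first step separately, with $g$ in place of $W_r$. Then $f$ is computable with a $\Sigma_j$ oracle, so (3) is in $\mathsf{BP}\cdot\Sigma_{j+2}$ by Lemma 2(c). By (F1), so is $\mathcal G_1$. The claim now applies with $m=j+2,j+4,\dots$ and gives $\mathcal G_h\in\Sigma_{2h+j}$ for $h\ge2$.

*Hardness.* Membership of $\omega$ in a given $\Sigma_{2H+j}$ language can be written as

$$\exists y_1\forall x_1\cdots\exists y_H\forall x_H:\ (\omega,y_1,x_1,\dots,y_H,x_H)\in B_0,\tag{4}$$

where $B_0\in\Sigma_j$ and all blocks have the same polynomial length $n$. Put $k=|\omega|+3$ and $K=Hn+k+1$. Choose a polynomially bounded $M$ such that
$$Hn\,e^{-M(\beta-\alpha)^2/2}\le2^{-K-k}.$$

Let $Z$ consist of $n$ coins and of $n$ groups of $M$ facts with interval $[\alpha,\beta]$. We decode the record as follows. The coins of step $h$ give $x_h$. Bit $i$ of $y_h$ is $1$ if more than $M(\alpha+\beta)/2$ facts of group $i$ are true at step $h$. Let $B\in\Sigma_j$ state that the decoded record satisfies $B_0$.

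Apply Lemma 3 to $B$. Then add further coins $d_1,\dots,d_K$ and the rules
$$\mathsf{miss}\leftarrow\mathit{not}\ d_i\quad(i\le K),\qquad \mathsf q(1)\leftarrow\mathit{not}\ \mathsf{miss},$$
$$\mathsf e(1)\leftarrow\mathsf q(1),\qquad\mathsf e(1)\leftarrow\mathit{not}\ \mathsf{ok}.$$
Weighing a failure against a rare event in this way is familiar from threshold computation (Han et al., 1997).

Let $\pi=2^{-K}$, and let $\delta$ be the least probability, over the strategies of nature, that $(\omega,\text{record})\notin B$. Under every strategy $\mathbb P(\mathsf q,\mathsf e)=\pi$. The coins $d_i$ of the last step are independent of the record, and nature does best by selecting $\mathsf{ok}$ whenever it can. Therefore

$$\overline{\mathbb P}(\mathsf q|\mathsf e)=\frac{\pi}{\pi+(1-\pi)\delta}.\tag{5}$$

Suppose (4) is true. Nature follows a winning strategy for the existential player, giving all facts of a group the probability $\alpha$ or $\beta$ according to the desired bit. By Hoeffding's inequality, each bit is decoded wrongly with probability at most $e^{-M(\beta-\alpha)^2/2}$. So $\delta\le2^{-K-k}$, and (5) is at least $1-\delta/\pi\ge1-2^{-k}$.

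Suppose (4) is false, and fix a winning strategy for the universal player. Whatever nature does, $x_h$ is uniform given the past and $y_h$. So the coins follow this strategy at all steps with probability $2^{-Hn}$. Thus $\delta\ge2^{-Hn}$, and (5) is at most $2\pi/\delta\le2^{-k}$.

Taking $\gamma=\varepsilon=1/4$ completes the reduction. ■

There is a reason for the exception in part (b). In an acyclic propositional program, let $\mathsf q\wedge\mathsf e$ hold when an $\mathsf{SBP}$ algorithm accepts and an extra fact of odds $\tau$ is false. Let $\neg\mathsf q\wedge\mathsf e$ hold when that fact is true, and let $\mathsf e$ fail otherwise. Then $\mathbb P(\mathsf q|\mathsf e)$ is at least $2/3$ or at most $1/2$, so $\mathcal I_1$ is $\mathsf{SBP}$-hard. Placing it in $\Sigma_2$ would give $\mathsf{SBP}\subseteq\Sigma_2$, which fails relative to an oracle (Böhler et al., 2006).

The theorem of Bueno et al. implies that an exact threshold question about a disjunctive program of bounded arity can be turned into one about an acyclic program. One might hope for a translation that also preserves the probabilities. Theorem 1 makes this unlikely.

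**Corollary 1** *Suppose a polynomial-time map turns one-step queries on consistent disjunctive programs of bounded arity into one-step queries on consistent programs that are either propositional, or normal and of bounded arity. If it changes the upper probability by at most $1/4$, then the polynomial hierarchy collapses to $\Sigma_4^P$.*

**Proof** The $\Sigma_5$-hard instances of Theorem 1 are mapped to instances with value at least $5/8$ or at most $3/8$. The target classes have level $2$, so these cases can be separated in $\Sigma_4$. ■

### 4.4 Removing the intervals, the evidence, or the bound on arity

Point-valued programs describe Markov Decision Processes with Set-valued Transitions (MDPSTs). For disjunctive programs of bounded arity, exact one-step inference is then $\mathsf{PP}^{\Sigma_3}$-complete (Mauá and Cozman, 2020). With a margin we obtain the following class, which lies between $\Pi_{m+1}$ and $\mathsf{BP}\cdot\Pi_{m+1}$.

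**Theorem 2** *Fix $H\ge1$ and a normal or disjunctive class of level $j$, and let $m=2H+j-2$. For point-valued programs, $\mathcal I_H$ is complete for $\mathsf{coSBP}^{\Sigma_m}$.*

**Proof** We showed that $\mathcal G_{H-1}\in\Sigma_m$. So the last step of the induction needs no random string $r$, and there is no vertex to guess. Lemma 2(a) gives membership.

For hardness, consider a randomized machine with a $\Sigma_m$ oracle. Append to each accepting random string the oracle answers and the least witness for each positive answer. The extended strings form a $\Pi_m$ set of the same size (see Hemaspaandra and Vollmer, 1995). Thus every problem in $\mathsf{coSBP}^{\Sigma_m}$ has a language $B_1\in\Sigma_m$ and a polynomial-time computable $\tau>0$ such that
$$\rho=\Pr_{x_1}\bigl[(\omega,x_1)\notin B_1\bigr]$$
is at most $\tau$ on positive instances and at least $2\tau$ on negative ones. Write $B_1$ as $\exists y_2\forall x_2\cdots\exists y_H\forall x_H\,B_0$, with $B_0\in\Sigma_j$ and all blocks, including $x_1$, of length $n$.

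Let $Z$ have $n$ coins and $n+1$ free bits. The coins of step $h$ give $x_h$, and the first $n$ free bits of step $h-1$ give $y_h$. When $H>1$, the remaining free bit of step 1 lets nature *concede*. After a concession, $B$ requires only that $x_2,\dots,x_H$ are not all zero. Otherwise it requires $B_0$.

If $(\omega,x_1)\in B_1$, nature can avoid failure altogether. If not, every strategy fails with probability at least $2^{-(H-1)n}$, and this value is attained (by conceding, when $H>1$). Hence $\delta=2^{-(H-1)n}\rho$.

Use the rules for $\mathsf q$ and $\mathsf e$ given above, replacing the $d_i$ by a single fact whose probability $\pi$ satisfies $\pi/(1-\pi)=2^{-(H-1)n}\tau$. Then (5) equals $\tau/(\tau+\rho)$, which is at least $1/2$ or at most $1/3$. ■

Next we show that the growth with $H$ is caused by conditioning.

**Theorem 3** *Fix $H\ge1$ and a normal or disjunctive class of level $j$. With empty evidence, $\mathcal I_H$ is $\mathsf{BP}\cdot\Sigma_j^P$-complete, with or without intervals.*

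**Proof** Repeat the membership proof of Theorem 1 with $g=1_{\mathbf Q}$, using only the nonnegative part of the grid and taking empty maxima to be $0$. Then $f\ge0$, so Lemma 2(b) places (3) in $\mathsf{BP}\cdot\Sigma_j$. By (F1), guessing $p$ does not leave this class. Hence $\mathcal G_h\in\mathsf{BP}\cdot\Sigma_j$ for every $h\le H$. Here $U_H(s_0)=\overline{\mathbb P}(\mathbf Q)$ and $L_H=c^{-H}U_H\ge U_H-\varepsilon$. So the threshold $t=\gamma+1/\Delta$ decides $\mathcal I_H$.

For hardness, let $Z$ consist of coins. Let $B$ apply the $\Sigma_j$ language of a $\mathsf{BP}\cdot\Sigma_j$ problem to the coins of the last step. With Lemma 3 and the rule $\mathsf q(1)\leftarrow\mathsf{ok}$, the value $\overline{\mathbb P}(\mathsf q)$ is at least $2/3$ or at most $1/3$. ■

Finally we drop the bound on arity. Let $\Sigma_m^{\mathsf{EXP}}$ be defined like $\Sigma_m^P$, with alternating machines that run in time $2^{\mathrm{poly}}$.

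**Theorem 4** *Fix $H\ge1$. With no bound on arity, $\mathcal I_H$ is $\Sigma^{\mathsf{EXP}}_{2H+1}$-complete for normal programs and $\Sigma^{\mathsf{EXP}}_{2H+2}$-complete for disjunctive programs. This holds whether $1/\varepsilon$ is written in unary or in binary.*

**Proof** For membership, ground the program, write $1/\varepsilon$ in unary, and apply Theorem 1 to the resulting propositional instance of exponential size.

For hardness, let $j\in\{1,2\}$. A language in $\Sigma^{\mathsf{EXP}}_{2H+j}$ has the form (4) with $n=2^{\mathrm{poly}(|\omega|)}$. The reduction in Theorem 1 then yields a propositional program of exponential size, which we compress in the manner of Eiter et al. (1997).

The atoms are of five kinds: coins, interval-valued facts, current fluents, next fluents, and auxiliary atoms. Name them by bit strings of polynomial length, with one predicate per kind and constants $0,1$. Each rule has at most four atoms, so there are finitely many *shapes* of rules, where a shape fixes the kind, sign and position of each atom.

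Whether a tuple of names forms a rule of a given shape can be decided in time polynomial in $|\omega|$. For the clause rules this is the locality of the Cook–Levin tableau (Papadimitriou, 1994, Chapter 20), and for the other rules it is a comparison of indices. So we can build a polynomial-size NAND circuit for each shape.

List the truth table of NAND as four facts $\mathsf{nand}(\cdot,\cdot,\cdot)$. For each shape, write one rule with logical variables in place of names. Add to its body one $\mathsf{nand}$ atom per gate of the circuit, with the output set to $1$. The ground instances whose $\mathsf{nand}$ atoms hold give exactly the original rules, and the other instances never apply. Surplus ground atoms affect nothing. So the new program has polynomial size and the same upper probability. ■

## 5. Approximate Dynamic Programming

The same tools apply to the maximin backup of Bueno et al. (2017, Equation 9). With a rational discount factor $\lambda\in[0,1)$, let $V_0=0$ and

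$$V_{h+1}(s)=\max_a\min_p\sum_\theta\mathbb P_p(\theta)\min_{s'\in F(s,a,\theta)}\bigl(\mathcal R(s,a,s')+\lambda V_h(s')\bigr),$$

where $a$ ranges over assignments to the action fluents. We assume that the utility rules are ground, mention only fluents, and give rewards $\mathcal R\in[0,1]$. The problem $\mathcal V_H$ asks us to accept if $V_H(s_0)>\gamma+\varepsilon$ and to reject if $V_H(s_0)\le\gamma$, with $1/\varepsilon$ in unary. Here probabilities, precise or not, turn out to add nothing to the complexity.

**Theorem 5** *Fix $H\ge1$ and a normal or disjunctive class of level $j$. Under the above assumptions on rewards, $\mathcal V_H$ is $\Sigma_{2H+j-1}^P$-complete. Hardness holds without probabilistic facts.*

**Proof** The costs $C_h=\sum_{i<h}\lambda^i-V_h$ lie in $[0,H]$. They satisfy $C_{h+1}(s)=\min_a\max_pJ_h(s,a,p)$, where
$$J_h(s,a,p)=\sum_\theta\mathbb P_p(\theta)\max_{s'\in F(s,a,\theta)}\bigl(1-\mathcal R(s,a,s')+\lambda C_h(s')\bigr).$$
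Take $c=1+\varepsilon/(2H^2)$, $U_h=C_h$ and $L_h=c^{-h}C_h$, so that $U_H-L_H\le\varepsilon$. Define $\mathcal G_h$ as before, on a grid in $[0,H]$ given by a common denominator of these values. Such a denominator is computable in polynomial time.

Suppose $\mathcal G_h\in\Sigma_m$ with $m=2h+j$, as is the case for $h=0$. As in (2), we obtain a function $W$ with $L_h\le W\le U_h$ whose lower bounds form a $\Sigma_m$ predicate. Replacing $C_h$ by $W$ in $J_h$ gives a sum of nonnegative terms that lies between $c^{-h}J_h$ and $J_h$. After clearing denominators, Lemma 2(b) gives a $\mathsf{BP}\cdot\Sigma_m$ test that accepts if $c^{-h-1}J_h\ge t$ and rejects if $J_h<t$.

Quantify $p$ existentially using (F1), pass to $\Pi_{m+1}$ using (F2), and quantify $a$ universally. This gives $\mathcal G_{h+1}\in\Pi_{m+1}\subseteq\Sigma_{m+2}$, so the induction continues and ends with $\mathcal G_H\in\Pi_{2H+j-1}$.

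Put $t=\sum_{i<H}\lambda^i-\gamma-\varepsilon$. Negative instances of $\mathcal V_H$ have $L_H(s_0)\ge t$, and positive ones have $U_H(s_0)<t$. Rounding $t$ up to the grid reduces the complement of $\mathcal V_H$ to $\mathcal G_H$.

For hardness, write a $\Sigma_{2H+j-1}$ language as
$$\exists a_1\forall y_1\cdots\exists a_{H-1}\forall y_{H-1}\exists a_H:\ (\omega,a_1,y_1,\dots,a_H)\notin B,$$
with $B\in\Sigma_j$. Apply Lemma 3, with action fluents for the $a_h$ and free bits for the $y_h$. Add a chain of fluents that marks step $H$. Give reward $1$ to a fluent derived from $\mathit{not}\ \mathsf{ok}$ at that step only. With $\lambda=1/2$, the value is $2^{1-H}$ if the formula is true and $0$ otherwise. ■

## 6. Conclusion

We have refined the $\mathsf{NP}^{\mathsf{PP}}$-completeness theorem of Bueno et al. by accounting for accuracy. For consistent disjunctive programs, inverse-polynomial margins and fixed horizons, our results are:

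- with bounded arity, conditional inference is $\Sigma_5^P$-complete for one step and $\Sigma_{2H+3}^P$-complete for $H$ steps;
- the same problem is complete for $\mathsf{coSBP}^{\Sigma_{2H+1}}$ without intervals, and for $\mathsf{BP}\cdot\Sigma_3^P$ without evidence;
- without the bound on arity, it is $\Sigma_{2H+2}^{\mathsf{EXP}}$-complete; and
- maximin planning with bounded arity, ground utility rules and rewards in $[0,1]$ is $\Sigma_{2H+2}^P$-complete.

One-step inference in stratified programs is classified here only up to randomized reductions, and its exact class remains open. It would also be useful to turn the upper bounds into practical encodings for quantified Boolean or answer set solvers.

## References

D. Azzolini, E. Bellodi, and F. Riguzzi. Approximate inference in probabilistic answer set programming for statistical probabilities. In *AIxIA*, 2022.

L. Babai. Trading group theory for randomness. In *STOC*, pages 421–429, 1985.

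E. Böhler, C. Glaßer, and D. Meister. Error-bounded probabilistic computations between MA and AM. *Journal of Computer and System Sciences*, 72(6):1043–1076, 2006.

T. P. Bueno, D. D. Mauá, L. N. de Barros, and F. G. Cozman. Modeling Markov decision processes with imprecise probabilities using probabilistic logic programming. In *ISIPTA*, PMLR 62, pages 49–60, 2017.

F. G. Cozman and D. D. Mauá. On the semantics and complexity of probabilistic logic programs. *Journal of Artificial Intelligence Research*, 60:221–262, 2017.

P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 60(1):141–153, 1993.

C. P. de Campos and F. G. Cozman. The inferential complexity of Bayesian and credal networks. In *IJCAI*, pages 1313–1318, 2005.

T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence*, 15:289–323, 1995.

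T. Eiter, G. Gottlob, and H. Mannila. Disjunctive Datalog. *ACM Transactions on Database Systems*, 22(3):364–418, 1997.

T. Eiter, W. Faber, M. Fink, and S. Woltran. Complexity results for answer set programming with bounded predicate arities and implications. *Annals of Mathematics and Artificial Intelligence*, 51:123–165, 2007.

S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In *STOC*, pages 59–68, 1986.

Y. Han, L. A. Hemaspaandra, and T. Thierauf. Threshold computation and cryptographic security. *SIAM Journal on Computing*, 26(1):59–78, 1997.

L. A. Hemaspaandra and H. Vollmer. The satanic notations: counting classes beyond #P and other definitional adventures. *SIGACT News*, 26(1):2–13, 1995.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

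C. Lautemann. BPP and the polynomial hierarchy. *Information Processing Letters*, 17(4):215–217, 1983.

V. Lifschitz and H. Turner. Splitting a logic program. In *ICLP*, pages 23–37, 1994.

T. Lukasiewicz. Probabilistic description logic programs. *International Journal of Approximate Reasoning*, 45(2):288–307, 2007.

D. D. Mauá and F. G. Cozman. Complexity results for probabilistic answer set programming. *International Journal of Approximate Reasoning*, 118:133–154, 2020.

D. D. Mauá and F. G. Cozman. Specifying credal sets with probabilistic answer set programming. In *ISIPTA*, PMLR 215, pages 321–332, 2023.

C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

U. Schöning. Probabilistic complexity classes and lowness. *Journal of Computer and System Sciences*, 39(1):84–100, 1989.

L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14(4):849–861, 1985.
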